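# Path following for $\ell_2$-regularized M-estimation with nonsmooth losses: sharp grid sizes for bounded and for Gaussian features

Claude

*Autonomous unpublished manuscript*

## Abstract

Path-following algorithms solve a regularized M-estimation problem on a grid of tuning parameters and interpolate linearly in between. For nonsmooth losses, the known guarantees that are uniform over the data require order $\epsilon^{-1/2}$ grid points for accuracy $\epsilon$, as many as a piecewise constant path. We determine the true order for $\ell_2$ regularization in two settings.

In the first, the loss has a bounded second derivative of bounded variation, as the Huber and squared hinge losses do. The mean squared feature norm, the gradient at the origin and the inverse tuning parameter are bounded. We prove that the derivative of the solution path has bounded variation, uniformly in the sample size, the dimension and the data. An adaptive algorithm then needs only $\mathcal O(\epsilon^{-1/4})$ grid points and $\mathcal O(\epsilon^{-1/4})$ gradient evaluations in total. The first bound is optimal, and so is the second among methods that stay in the span of their gradients. The dimension-free constant is exponential in the square of a condition number, and we show that it must grow at least exponentially.

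In the second, the features are Gaussian with well-conditioned covariance, and the dimension is proportional to the sample size. We treat regression with Gaussian noise and any non-affine, Lipschitz, piecewise linear-quadratic convex loss, as well as the hinge-loss support vector machine. On a fixed and sufficiently wide range of tuning parameters, order $\epsilon^{-1/3}$ linear pieces are necessary and sufficient as the sample size tends to infinity.

## 1 Introduction

A large class of estimators in statistics and machine learning takes the form

$$
\theta(t)=\arg\min_{\theta\in\mathbb R^p}f_t(\theta),\qquad f_t(\theta)=tL_n(\theta)+\tfrac12\|\theta\|^2,\qquad L_n(\theta)=\frac1n\sum_{i=1}^n\ell_i(x_i^\top\theta). \tag{1}
$$

Here the $\ell_i$ are convex, $\|\cdot\|$ is the Euclidean norm, and $1/t$ is the usual tuning parameter. Since a good value of $t$ is not known in advance, one wants the solution path over a whole interval. We call $\tilde\theta$ an *$\epsilon$-path* on an interval if $f_t(\tilde\theta(t))-f_t(\theta(t))\le\epsilon$ for every $t$ in it.

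The standard approach is to solve (1) at some grid points and join the solutions by line segments. Zhu and Liu [2023] separated the error of this approach into an optimization error and an interpolation error. They proved that $\mathcal O(\epsilon^{-1/2})$ grid points suffice for differentiable convex losses. A piecewise constant path achieves the same order, so their result leaves open whether interpolation helps. They also asked for the minimum number of gradient steps needed for the whole path, and for an analysis of nondifferentiable losses.

If the path has a bounded second derivative, linear interpolation needs only $\mathcal O(\epsilon^{-1/4})$ grid points. For the Huber, squared hinge, hinge and quantile losses, however, the path generally has a kink whenever an observation crosses a knot of the loss. Each data set produces finitely many kinks, but their number grows with $n$, and one observation may cross many times. The question is what happens when the grid is far too coarse to resolve them.

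Our first result is that the kinks have bounded total size when the $\ell_i''$ have bounded variation and the features are bounded in mean square. On a bounded range of $t$, the bound does not depend on $n$ or $p$, and it needs no distributional or general-position assumption (see Theorem 1). This leads to a grid selection scheme and a stopping criterion that use $\mathcal O(\epsilon^{-1/4})$ grid points and gradient evaluations (see Theorem 2). We then turn to Gaussian features with $p$ proportional to $n$, where we also allow nondifferentiable losses. The sharp order there, as $n\to\infty$, is $\epsilon^{-1/3}$ (see Theorem 3). Finally, we show that the exponent $1/4$ is optimal and that the accompanying constant must grow exponentially. For a nondifferentiable loss, the exponent $1/2$ cannot be improved on worst-case data (see Theorem 4).

Exact path algorithms exist for several of these losses [Hastie et al., 2004, Rosset and Zhu, 2007], but exact paths can have exponentially many pieces [Gärtner et al., 2012, Mairal and Yu, 2012]. Approximate paths with $\mathcal O(\epsilon^{-1/2})$ pieces were constructed by Giesen et al. [2012], Mairal and Yu [2012] and Ndiaye et al. [2019]. The lower bounds in this literature concern piecewise constant paths. For path following with gradient descent, Zhu and Liu [2021] proved a bound of $\mathcal O(\epsilon^{-1}\ln\epsilon^{-1})$ steps.

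Faster rates have so far required smoothness. Rosset [2004] and Liu and Grigas [2023] assume a smooth Hessian, and the trapezoid method of the latter has order $\epsilon^{-1/4}$ in our metric. Dong et al. [2025] assume that the path itself is smooth, and their constants depend on that smoothness. These results give no bound that is uniform over the data when the Hessian jumps.

Our proofs borrow several ideas. Theorem 1 is a quantitative, dimension-free relative of the finite-dimensional implicit function theorem for delta-convex mappings [Veselý and Zajíček, 1989]. We take the notion of a control function from that theory, and combine it with a contact-set argument of Alexandrov–Bakelman–Pucci type. The counting of dyadic intervals follows Birman and Solomyak [1967]. Theorem 3 starts from the proximal description of residuals due to El Karoui et al. [2013] and Donoho and Montanari [2016]. We rederive that description by the method of Bellec and Shen [2022] and a stability argument as in Bousquet and Elisseeff [2002]. Example 2 composes sawtooth maps, as in Telgarsky [2016].

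Section 2 gives the regularity theorem and the algorithm. Section 3 treats nondifferentiable losses with Gaussian features. Section 4 presents the lower bounds, and Section 5 discusses what remains open. The supplementary material contains all proofs.

## 2 Path following algorithms

In this section $t$ ranges over $[0,T]$ with $T<\infty$. Zhu and Liu [2023] use an exponential parametrization and a rescaled objective. The rescaling changes the error by a factor of at most $1+T$.

**Assumption (A1).** Each $\ell_i$ is convex, $\ell_i'$ is $V$-Lipschitz, and $\ell_i''$ has total variation at most $V$ on $\mathbb R$. Moreover, $n^{-1}\sum_i\|x_i\|^2\le R^2$.

This holds with $V=2$ for the Huber, squared hinge, expectile and logistic losses. It also covers kernel methods with a bounded kernel, because the path lies in the span of the $x_i$. We write

$$
\kappa=TVR^2,\qquad G=\|\nabla L_n(0)\|.
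$$

Thus $1+\kappa$ bounds the condition number of every $f_t$. The bending of the path is measured by

$$
\mathrm{TV}(\theta')=\sup_{0\le t_0<\dots<t_m\le T}\ \sum_{k=1}^{m-1}\left\|\frac{\theta(t_{k+1})-\theta(t_k)}{t_{k+1}-t_k}-\frac{\theta(t_k)-\theta(t_{k-1})}{t_k-t_{k-1}}\right\|,
$$

which equals $\int_0^T\|\theta''\|\,dt$ for a smooth path.

**Theorem 1.** *Under Assumption (A1),*

$$
\mathrm{TV}(\theta')\le(2+4\kappa)\,\mathcal N\,G,\qquad\text{where }\ \mathcal N=\min\{(1+2\kappa)^p,\ \exp(C_0\kappa^2)\}
$$

*and $C_0$ is an absolute constant.*

The main tool is the convex *control function*

$$
h(\theta)=\frac Tn\sum_{i=1}^n\|x_i\|\,q_i(x_i^\top\theta),\qquad q_i(z)=\frac12\int(|z-s|-|s|)\,|\ell_i'''|(ds), \tag{2}
$$

where $|\ell_i'''|$ is the variation measure of $\ell_i''$. For the Huber loss, $q_i$ is, up to a constant, half the sum of the distances to the two knots.

The difficulty is a feedback loop: crossings bend the path, and bending creates further crossings. A direct estimate therefore works only for small $\kappa$. We break the loop by grouping the values of $t$ according to the approximate value of $\nabla h(\theta(t))$. On each group, $\|\theta''\|$ is dominated by the second derivative of a scalar function that touches its convex envelope there. This bounds the contribution of the group, however fragmented it is. The range of $\nabla h$ has Gaussian width at most $\kappa/2$, so the number of groups does not depend on the dimension.

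The control function also gives a computable interpolation error. For approximate solutions $\theta_a,\theta_b$ at $a<b$, let

$$
E_{a,b}=h(\theta_a)+h(\theta_b)-2h\Big(\frac{\theta_a+\theta_b}2\Big)+\frac{b-a}4\,\|\nabla L_n(\theta_b)-\nabla L_n(\theta_a)\|. \tag{3}
$$

Following the principle of Zhu and Liu [2023], we stop optimizing at a grid point once the optimization error is comparable to the permitted interpolation error:

$$
\|\nabla f_t(\theta_t)\|\le\zeta:=\frac{\sqrt\epsilon}{10(1+\kappa)}. \tag{4}
$$

---

**Algorithm 1** Path following by bisection.

**Input:** $\epsilon>0$, $T>0$ and any optimization method.

1. Set $\theta_0=0$. Starting from $0$, minimize $f_T$ until (4) holds. Let the grid be $\{0,T\}$.
2. **While** some adjacent grid points $a<b$ satisfy $E_{a,b}>\sqrt\epsilon$, add $t=(a+b)/2$ to the grid. Starting from $(\theta_a+\theta_b)/2$, minimize $f_t$ until (4) holds.
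3. **Output** the linear interpolation $\tilde\theta$ of the computed solutions.

---

**Theorem 2.** *Suppose that Assumption (A1) holds, and let $A=(1+\kappa)T\,(G+\mathrm{TV}(\theta'))$. Algorithm 1 returns an $\epsilon$-path on $[0,T]$ whose number of linear pieces is at most*

$$
1+4A^{1/2}\epsilon^{-1/4}\ \le\ 1+8(1+\kappa)(\mathcal N\,TG)^{1/2}\epsilon^{-1/4}. \tag{5}
$$

*If the optimization method is gradient descent with step size $1/(1+\kappa)$, the total number of gradient evaluations is at most*

$$
C_1(1+\kappa)\ln(2+\kappa)\,\big(1+A^{1/2}\epsilon^{-1/4}\big),
$$

*where $C_1$ is an absolute constant.*

The algorithm does not need to know $\mathrm{TV}(\theta')$. Its cost is bounded in terms of the bending of the path at hand, and $\mathcal N$ enters only through the worst case. The gradient count contains no factor $\ln(1/\epsilon)$. Evaluating (3) needs no additional products with the design matrix, since the numbers $x_i^\top\theta_a$ and $x_i^\top\theta_b$ are computed along with the gradients.

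## 3 Extensions to nondifferentiable loss functions

Theorem 2 leaves out nondifferentiable losses. It is also uninformative for standardized high-dimensional features, where $R^2$ is of order $p$. We now allow both, for Gaussian data of the kind used in the simulations of Zhu and Liu [2023].

**Assumption (A2).** We have $\ell_i(z)=\rho(y_i-z)$, where $\rho$ is convex, $1$-Lipschitz, not affine, and piecewise linear-quadratic with finitely many pieces. The data are

$$
x_i=\mu+\Sigma^{1/2}g_i,\qquad y_i=b+\beta^\top g_i+\sigma\varepsilon_i,
$$

where the $g_i\sim N(0,I_p)$ and $\varepsilon_i\sim N(0,1)$ are all independent. The ratio $p/n$ and the eigenvalues of $\Sigma$ lie in $[1/K,K]$, and $\|\mu\|,\|\beta\|\le K$. The quantities $\rho,b,\sigma,K$ do not depend on $n$. One of the following holds:

- (a) $\sigma>0$;
- (b) $\sigma=0$, $\beta=0$, $b=1$ and $\rho(r)=\max(r,0)$.

Case (a) includes quantile, least absolute deviation, support vector and Huber regression. Case (b) is the support vector machine without intercept for the two classes $N(\pm\mu,\Sigma)$, with $x_i$ denoting the feature vector multiplied by its label.

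**Theorem 3.** *Suppose that Assumption (A2) holds, and fix $0<t_0<T$. There is $t_*>0$ depending only on $\rho,b,\sigma,K,T$, and there are $c,C>0$ depending only on these and $t_0$, with the following property. For every fixed $N\ge1$, with probability tending to one as $n\to\infty$:*

1. *The linear interpolation of $\theta(t)$ at $N+1$ equally spaced points from $t_0$ to $T$ is a $CN^{-3}$-path on $[t_0,T]$.*
2. *If $t_0\le t_*$, no continuous piecewise linear function with at most $N$ pieces is a $cN^{-3}$-path on $[t_0,T]$.*

Thus order $\epsilon^{-1/3}$ grid points are necessary and sufficient. In part 2, both the breakpoints and the values at them may depend on the data. An equally spaced grid is therefore optimal up to a constant in this regime.

The exponent has a simple explanation. Over a step of length $\tau$, a fraction of order $\tau$ of the observations cross a knot, and each contributes order $\tau^2$ to the duality gap. When $\rho$ has a corner, this requires the dual variables to move at bounded speed. We obtain that property by showing that a positive fraction of the residuals sit at each corner in the limit.

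## 4 Worst-case examples

Let $\rho_H$ be the Huber loss, so that $\rho_H'(r)=\max(-1,\min(r,1))$, and put $\rho_w(r)=w^2\rho_H(r/w)$ for $w>0$.

**Example 1: Kinks in orthogonal directions.** Let $e_0,\dots,e_n$ be an orthonormal basis and $v_0=\min(T/4,1/2)$. Take Huber regression with

$$
x_i=(e_0+e_i)/\sqrt2,\qquad y_i=1+v_0i/n .
$$

**Example 2: A cascade of oscillations.** Let $m,p\ge1$ be integers, $T=1$ and $a_k=(128m)^{-k}$. Take

$$
L_n(\theta)=\rho_{3/64}(2-\theta_1)+\sum_{k=1}^{p-1}\ \sum_{j=2m}^{4m-1}\rho_{a_k/2}\Big(\theta_k-\frac{(-1)^j}4\theta_{k+1}-\big(j+\tfrac12\big)a_k\Big). \tag{6}
$$

This is an ordinary Huber regression. A term $\rho_w(y-x^\top\theta)$ is produced by $nw^2$ copies of the observation $(x/w,y/w)$. The numbers $w^2$ are rational with sum less than one, so a suitable $n$ exists. The remaining observations are zero.

**Example 3: A staircase.** Take $p=1$, $T=1$, $x_i=1$ and $\ell_i(z)=|i/n-z|$.

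**Theorem 4.**

1. *For every $T>0$ there is $c>0$ such that, for every sufficiently small $\epsilon$ and a suitable $n$, the values of any $\epsilon$-path on $[0,T]$ in Example 1 span a space of dimension at least $c\epsilon^{-1/4}$.*
2. *Example 2 satisfies Assumption (A1) with $\kappa\le6mp$ and $G\le1$. For a suitable $\epsilon$, every continuous piecewise linear $\epsilon$-path on $[0,1]$ has at least*
$$
(2m)^{p-1}=\tfrac1{16}(m/32)^{(p-1)/2}\epsilon^{-1/4}
$$
*pieces.*
3. *There is $c>0$ such that, for every sufficiently small $\epsilon$ and a suitable $n$, every piecewise linear $\epsilon$-path on $[0,1]$ in Example 3 has at least $c\epsilon^{-1/2}$ pieces.*

Part 1 applies to every scheme that forms linear combinations of stored vectors, so higher-order interpolation cannot improve the exponent in (5). It also shows that $c\epsilon^{-1/4}$ gradient evaluations are necessary for any method whose output lies in the span of the computed gradients of $L_n$. Together with Theorem 2, this determines the order in $\epsilon$ of the gradient complexity for such methods under Assumption (A1).

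Part 2 concerns the best constant in (5) when $TG\le1$. For fixed $p\ge2$ and large $\kappa$, its order lies between $\kappa^{(p-1)/2}$ and $\kappa^{(p+2)/2}$. Taking $m=128$ and letting $p$ grow shows that a dimension-free constant must be at least exponential in $\kappa$.

Part 3 shows that some assumption on the data is needed for nondifferentiable losses.

## 5 Discussion

For the nonsmooth losses considered here, linear interpolation improves the order of the grid size. The sharp exponent is $1/4$ under Assumption (A1), and it is $1/3$ in the large-sample limit under Assumption (A2).

Several questions remain. The best dimension-free constant in Theorem 1 lies between $e^{c\kappa}$ and $e^{C\kappa^2}$ for large $\kappa$, and we have not closed this gap. Theorem 3 fixes $N$ before letting $n$ grow, so it does not describe grids fine enough to resolve individual kinks. Its proof also uses Gaussianity in an essential way. We have not treated Newton steps or nondifferentiable regularizers.

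---

# Supplementary Material

## 1 Some preliminary results and supporting lemmas

Since $f_t$ is $1$-strongly convex, an $\epsilon$-path stays within distance $\sqrt{2\epsilon}$ of $\theta(t)$. If $f_t$ is differentiable, then

$$
\|\vartheta-\theta(t)\|\le\|\nabla f_t(\vartheta)\|,\qquad f_t(\vartheta)-f_t(\theta(t))\le\tfrac12\|\nabla f_t(\vartheta)\|^2. \tag{S1}
$$

The norm $\|\theta(t)\|$ is nondecreasing in $t$ [Zhu and Liu, 2023, Corollary S1]. We also use three facts about Gaussian variables, where $g\sim N(0,I_p)$.

- **Sudakov's inequality** [Vershynin, 2018]. A bounded set $Z\subset\mathbb R^p$ can be covered by at most $\exp(Cw^2/\delta^2)$ balls of radius $\delta$. Here $w=\mathbb E\sup_{z\in Z}g^\top z$ and $C$ is absolute.
- **Norm of a Gaussian matrix** [Vershynin, 2018]. An $n\times p$ standard Gaussian matrix has operator norm at most $C(\sqrt n+\sqrt p+s)$ with probability at least $1-2e^{-s^2}$.
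- **Second-order Stein inequality** [Bellec and Zhang, 2021]. For a $C^1$ map $u:\mathbb R^p\to\mathbb R^p$ for which the right side is finite,

$$
\mathbb E\big(g^\top u(g)-\operatorname{div}u(g)\big)^2\le\mathbb E\|u(g)\|^2+\mathbb E\|\nabla u(g)\|_F^2 . \tag{S2}
$$

**Lemma S1.** *If $L_n$ is convex and differentiable, then $\theta(t)$ is $G$-Lipschitz.*

*Proof.* By (S1) with $\vartheta=0$, we have $\|\theta(u)\|\le uG$. Since $\theta(u)=-u\nabla L_n(\theta(u))$, it follows that $\|\nabla L_n(\theta(u))\|\le G$. Now apply (S1) to $\nabla f_t(\theta(u))=(t-u)\nabla L_n(\theta(u))$. ∎

**Lemma S2.** *Under Assumption (A1), the following hold.*

1. *$\nabla L_n$ is $M$-Lipschitz, where $M=\kappa/T$.*
2. *For every unit vector $v$, the function $h+Tv^\top\nabla L_n$ is convex.*
3. *All subgradients of $h$ have norm at most $\kappa/2$, and they are covered by at most $\mathcal N$ closed balls of radius $1/2$.*

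*Proof.* The first claim follows from $n^{-1}\sum_i\|x_i\|^2\le R^2$. For the second, $q_i''=|\ell_i'''|$, so both $q_i\pm\ell_i'$ are convex. Hence $\|x_i\|q_i+(v^\top x_i)\ell_i'$ is convex.

For the third, $|q_i'|\le V/2$, so all subgradients lie in

$$
Z=\Big\{\frac{TV}{2n}\sum_is_i\|x_i\|x_i:\ |s_i|\le1\Big\}.
$$

This set lies in the ball of radius $\kappa/2$, and a volume comparison gives a cover by at most $(1+2\kappa)^p$ balls. Also

$$
\mathbb E\sup_{z\in Z}g^\top z=\frac{TV}{2n}\sum_i\|x_i\|\,\mathbb E|x_i^\top g|\le\frac\kappa2,
$$

so Sudakov's inequality gives the other bound. ∎

## 2 Proof of Theorem 1

Convolve every $\ell_i$ and $q_i$ with the same smooth, compactly supported probability density. This preserves the conclusions of Lemma S2. As the support shrinks, the gradients of the loss converge uniformly, and so do the paths by (S1). Since $\mathrm{TV}$ is lower semicontinuous under pointwise convergence, we may assume that $L_n$ and $h$ are smooth.

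The implicit function theorem then shows that $\theta$ is smooth, with

$$
H_t\theta'(t)=-\nabla L_n(\theta(t)),\qquad H_t=I+t\nabla^2L_n(\theta(t))\succeq I .
$$

Fix $t,u\in[0,T]$, put $d=\theta(u)-\theta(t)$, and define three Taylor remainders:

$$
\begin{aligned}
e&=d-(u-t)\theta'(t),\\
\mathcal R&=\nabla L_n(\theta(u))-\nabla L_n(\theta(t))-\nabla^2L_n(\theta(t))\,d,\\
\mathcal D&=h(\theta(u))-h(\theta(t))-\nabla h(\theta(t))^\top d .
\end{aligned}
$$

Part 2 of Lemma S2 gives $T\|\mathcal R\|\le\mathcal D$. Subtracting the optimality conditions at $u$ and $t$ gives

$$
H_te=-t\mathcal R-(u-t)\big[\nabla L_n(\theta(u))-\nabla L_n(\theta(t))\big].
$$

By Lemma S1, therefore,

$$
\|e\|\le\mathcal D+MG(u-t)^2. \tag{S3}
$$

For each center $z$ of the cover in Lemma S2, define

$$
F_z=\{t\in[0,T]:\|\nabla h(\theta(t))-z\|\le\tfrac12\},\qquad \phi_z(u)=h(\theta(u))-z^\top\theta(u)+MGu^2 .
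$$

The sets $F_z$ are closed and cover $[0,T]$. For $t\in F_z$ and *every* $u\in[0,T]$, inequality (S3) yields

$$
\phi_z(u)-\phi_z(t)-\phi_z'(t)(u-t)=\mathcal D+MG(u-t)^2+(\nabla h(\theta(t))-z)^\top e\ \ge\ \tfrac12\|e\|. \tag{S4}
$$

This has two consequences. First, dividing by $(u-t)^2$ and letting $u\to t$ gives $\phi_z''\ge\frac12\|\theta''\|$ on $F_z$. Second, for $t,u\in F_z$ we may add (S4) to the same inequality with $t$ and $u$ exchanged. This shows that the restriction of $\phi_z'$ to $F_z$ is nondecreasing.

Suppose that $F_z$ is nonempty, with minimum $t_-$ and maximum $t_+$. Each component of $[t_-,t_+]\setminus F_z$ has both endpoints in $F_z$, so the integral of $\phi_z''$ over it is nonnegative. Hence

$$
\frac12\int_{F_z}\|\theta''\|\,dt\le\int_{F_z}\phi_z''\,dt\le\phi_z'(t_+)-\phi_z'(t_-).
$$

On $F_z$,

$$
\phi_z'(t)=(\nabla h(\theta(t))-z)^\top\theta'(t)+2MGt\in[-G/2,\ G/2+2\kappa G].
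$$

Thus $\int_{F_z}\|\theta''\|\,dt\le(2+4\kappa)G$. Summing over the centers completes the proof. ∎

## 3 Proof of Theorem 2

**Accuracy.** Let $t=(1-\omega)a+\omega b$ with $\omega\in[0,1]$. Put $v_a=\nabla L_n(\theta_a)$, $v_b=\nabla L_n(\theta_b)$ and $\tilde v=(1-\omega)v_a+\omega v_b$. Direct expansion gives

$$
\nabla f_t(\tilde\theta(t))=(1-\omega)\nabla f_a(\theta_a)+\omega\nabla f_b(\theta_b)-\omega(1-\omega)(b-a)(v_b-v_a)+t\big[\nabla L_n(\tilde\theta(t))-\tilde v\big].
$$

By part 2 of Lemma S2, the last term has norm at most

$$
(1-\omega)h(\theta_a)+\omega h(\theta_b)-h(\tilde\theta(t)).
$$

This is a nonnegative concave function of $\omega$, so it is at most twice its value at $\omega=1/2$. Consequently,

$$
\|\nabla f_t(\tilde\theta(t))\|\le\zeta+E_{a,b}. \tag{S5}
$$

At termination the right side is at most $1.1\sqrt\epsilon$, so (S1) shows that $\tilde\theta$ is an $\epsilon$-path.

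**Number of pieces.** Let $E^*_{a,b}$ denote (3) evaluated at the exact solutions. By (S1) and Lemma S2,

$$
|E_{a,b}-E^*_{a,b}|\le\tfrac52\kappa\zeta\le\tfrac14\sqrt\epsilon .
$$

An interval is therefore split only if $E^*_{a,b}>\frac34\sqrt\epsilon$.

Consider the full dyadic grid $t_k=k\tau$, where $\tau=2^{-j}T$. Let $d_k=\theta(t_{k+1})-\theta(t_k)$, and choose $s_k\in\partial h(\theta(t_k))$. By convexity, the terms of $E^*_{t_k,t_{k+1}}$ involving $h$ add up to at most $\frac12(s_{k+1}-s_k)^\top d_k$. Summation by parts gives

$$
\sum_k(s_{k+1}-s_k)^\top d_k\le\frac\kappa2\Big(2G\tau+\sum_{k\ge1}\|d_k-d_{k-1}\|\Big)\le\frac{\kappa\tau}2\big(2G+\mathrm{TV}(\theta')\big).
$$

The remaining terms add up to at most $\kappa G\tau/4$. Hence $\sum_kE^*_{t_k,t_{k+1}}\le\frac34\,2^{-j}A$. For every $x>0$, the number of dyadic intervals with $E^*>\frac34x$ is thus at most

$$
\sum_{j\ge0}\min\{2^j,\ 2^{-j}A/x\}\le4\sqrt{A/x}. \tag{S6}
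$$

Taking $x=\sqrt\epsilon$ proves termination and the first bound in (5). Theorem 1 gives $A\le4(1+\kappa)^2\mathcal N\,TG$, which proves the second.

**Number of gradients.** A gradient step multiplies $\nabla f_t$ by $I-\bar H/(1+\kappa)$. Here $\bar H=I+\frac tn\sum_i\bar D_ix_ix_i^\top$, and the $\bar D_i\in[0,V]$ are divided differences of $\ell_i'$. Each step therefore reduces the gradient norm by a factor of at least $e^{1/(1+\kappa)}$.

When an interval is split, (S5) bounds the initial gradient norm by $2E^*$. The new solve costs at most $2+(1+\kappa)\ln(2E^*/\zeta)$ evaluations. By (S6),

$$
\sum_{\text{split intervals}}\ln\frac{E^*}{\frac34\sqrt\epsilon}\le\int_{\sqrt\epsilon}^\infty4\sqrt{A/x}\,\frac{dx}x=8A^{1/2}\epsilon^{-1/4}.
$$

The first solve costs at most $2+(1+\kappa)\ln(1+TG/\zeta)$ evaluations. Since $TG\le A$ and $\ln(1+x)\le\sqrt x$, adding these costs proves the claim. ∎

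## 4 Proof of Theorem 3

The constants $c,C,C'$ may change from line to line, and never depend on $n$ or on the grid. In Steps 1 and 2 they do not depend on $t_0$ either. Let $X$ be the design matrix. The ratio $\|X\|/\sqrt n$ has bounded moments, and it is at most $C$ with probability tending to one.

### Step 1: Smoothing and the size of the solution

Let $\mathcal C$ be the finite set of points where $\rho$ is not differentiable. Let $\rho_n$ be the convolution of $\rho$ with a fixed smooth density rescaled to $[-\nu,\nu]$, where $\nu=n^{-1/2}$. Then $|\rho_n-\rho|\le\nu$ and $0\le\rho_n''\le C\sqrt n$. At distance more than $\nu$ from $\mathcal C$, we have $\rho_n''\le C$.

By strong convexity, replacing $\rho$ by $\rho_n$ moves each minimizer by at most $2\sqrt{T\nu}$. When $\|X\|\le C\sqrt n$, the functions $f_t$ are uniformly Lipschitz on bounded sets. We may therefore work with the smoothed minimizers, which we now denote by $\theta(t)$. The symbol $f_t$ keeps its original meaning.

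Put $r_i(t)=y_i-x_i^\top\theta(t)$ and $\psi_i(t)=\rho_n'(r_i(t))\in[-1,1]$, so that $\theta(t)=tX^\top\psi(t)/n$. We claim that for fixed $t,u\in(0,T]$, with probability tending to one,

$$
ct\le\|\theta(t)\|\le Ct,\qquad\|\theta(t)-\theta(u)\|\le C|t-u|. \tag{S7}
$$

The upper bounds follow from Lemma S1.

For the lower bound, let $\psi_i^0=\rho'(y_i)$, which exists almost surely. In both cases (a) and (b), $\mathbb E(\psi_i^0)^2\ge c$. Project $\Sigma^{-1/2}X^\top\psi^0$ onto the orthogonal complement of $\beta$ and $\Sigma^{-1/2}\mu$. Given $y$, the squared norm of this projection is $\|\psi^0\|^2$ times a chi-squared variable with at least $p-2$ degrees of freedom. Hence $\|X^\top\psi^0\|/n\ge c$ with probability tending to one.

Now let $t$ be small. At most a fraction $Ct$ of the observations have $|r_i(t)-y_i|>\sqrt t$. At most a fraction $C\sqrt t$ have $\operatorname{dist}(y_i,\mathcal C)\le2\sqrt t$. All others satisfy $|\psi_i(t)-\psi_i^0|\le C\sqrt t$. It follows that

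$$
\|\theta(t)/t-X^\top\psi^0/n\|^2\le C\sqrt t .
$$

This proves the lower bound for small $t$, and monotonicity of the norm extends it to all $t\le T$.

### Step 2: Leave-one-out residuals

Let $\theta^{-i}(t)$ be the smoothed minimizer with the $i$th loss term deleted, and put $W_i(t)=y_i-x_i^\top\theta^{-i}(t)$. By (S1),

$$
\|\theta(t)-\theta^{-i}(t)\|\le t\|x_i\|/n. \tag{S8}
$$

Write $D_i=\rho_n''(r_i(t))$, and set

$$
H=I+\frac tn\sum_iD_ix_ix_i^\top,\qquad\gamma(t)=\frac tn\operatorname{tr}(\Sigma H^{-1})\in[0,Ct].
$$

Regard $u=\Sigma^{1/2}(\theta(t)-\theta^{-i}(t))$ as a function of $g_i$. Differentiating the optimality condition gives

$$
\nabla u=\frac tn\psi_i\,\Sigma^{1/2}H^{-1}\Sigma^{1/2}+\frac{tD_i}n\,\Sigma^{1/2}H^{-1}x_i\,\big(\beta-\Sigma^{1/2}\theta(t)\big)^\top .
$$

The first term has trace $\gamma(t)\psi_i$ and squared Frobenius norm $\mathcal O(1/n)$. The second has rank one. Since $H\succeq I+\frac{tD_i}nx_ix_i^\top$,

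$$
\frac{tD_i}n\,x_i^\top H^{-1}x_i\le1,\qquad\Big\|\frac{tD_i}nH^{-1}x_i\Big\|^2\le\frac{tD_i}n\le Cn^{-1/2}. \tag{S9}
$$

Thus the trace and the Frobenius norm of the second term have second moments $\mathcal O(n^{-1/2})$. We also have $W_i-r_i=g_i^\top u+\mu^\top(\theta-\theta^{-i})$. Applying (S2) conditionally, together with (S8), gives

$$
\mathbb E\big(W_i(t)-r_i(t)-\gamma(t)\psi_i(t)\big)^2=\mathcal O(n^{-1/2}). \tag{S10}
$$

Next fix a finite grid $Q$ and a bounded Lipschitz function $\phi$ on $\mathbb R^Q$. For $\vartheta=(\vartheta_t)_{t\in Q}$, let

$$
\Phi(\vartheta)=\mathbb E\,\phi\big((y-x^\top\vartheta_t)_{t\in Q}\big),
$$

where $(x,y)$ is a new observation. The function $\Phi$ is Lipschitz, uniformly in $n$.

Let $\xi_i=\phi(W_i)-\Phi(\theta^{-i})$. For $j\ne i$, define $\xi_i^j$ in the same way with both observations $i$ and $j$ deleted. Given the other observations, $\xi_i^j$ and $\xi_j^i$ are independent and centered, so $\mathbb E\xi_i^j\xi_j^i=0$. Since $x_i$ is independent of both minimizers involved, the analogue of (S8) gives $\mathbb E|\xi_i-\xi_i^j|\to0$. Hence $\mathbb E\xi_i\xi_j\to0$, and

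$$
\frac1n\sum_i\phi(W_i)-\Phi(\theta)\to0\quad\text{in probability}. \tag{S11}
$$

### Step 3: The limiting model

Let $Q$ be an equally spaced grid on $[t_0,T]$ with sufficiently small spacing $\tau$. We write $\Delta$ and $\Delta^2$ for first and second differences on $Q$.

Every subsequence of sample sizes has a further subsequence along which the following hold almost surely: the preceding high-probability bounds hold eventually, the empirical mean square in (S10) tends to zero, the empirical second moments of $r(t)$ stay bounded, and (S11) holds for a countable convergence-determining family of test functions.

Fix such an outcome. From any further subsequence, we can extract one along which the following converge: the numbers $\gamma(t)$, the inner products of the vectors $\theta(t)$, the Gaussian law of a new residual vector, and the empirical law of $(W_i(t),r_i(t),\psi_i(t))_{t\in Q}$. It suffices to prove our bounds for every such limit, with uniform constants.

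Denote the limiting random variables by $W(t),r(t),\psi(t)$, and the limiting numbers by $\gamma(t)$. They have four properties.

**(L1)** The vector $(W(t))_{t\in Q}$ is Gaussian, with bounded means and with variances in $[c,C]$.

Indeed, the variance is the limit of $\sigma^2+\|\beta-\Sigma^{1/2}\theta(t)\|^2$. In case (b), its lower bound comes from (S7).

**(L2)** Almost surely, $\psi(t)\in\partial\rho(r(t))$ and $r(t)+\gamma(t)\psi(t)=W(t)$.

This follows from (S10), because $(r_i,\psi_i)$ is within $\nu$ of the graph of $\partial\rho$.

**(L3)** We have $\gamma(t)\ge c$.

To see this, use the finite-sample identity

$$
p=\operatorname{tr}H^{-1}+\sum_i\frac{tD_i}n\,x_i^\top H^{-1}x_i .
$$

By (S9), each term in the sum is at most one. The terms with $\operatorname{dist}(r_i,\mathcal C)>\nu$ add up to at most $C\operatorname{tr}H^{-1}$, and $\operatorname{tr}H^{-1}\le Kn\gamma(t)/t_0$. Dividing by $n$ and using the portmanteau theorem gives

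$$
1/K\le C\gamma(t)+\mathbb P(r(t)\in\mathcal C).
$$

By (L2), the last event forces $\operatorname{dist}(W(t),\mathcal C)\le\gamma(t)$. By (L1), this has probability at most $C\gamma(t)$, which proves (L3).

**(L4)** For $k=1,2$,

$$
\|\Delta^kW\|_{L^2}+\|\Delta^kr\|_{L^2}+|\Delta^k\gamma|\le C\lim\|\Delta^k\theta\| .
$$

In particular, the left side is $\mathcal O(\tau)$ when $k=1$.

For $W$ this follows from its Gaussian law. For $r$ it follows from $\|X\|\le C\sqrt n$ and Fatou's lemma.

For $\gamma$, note that both outer pieces of $\rho$ are linear, with different slopes. After reflecting $\rho$ and the data if necessary, the rightmost slope $\psi_*$ is nonzero. Let $[r_*,\infty)$ be the maximal interval with that slope, and define

$$
S(t)=W(t)-r_*-\psi_*\gamma(t).
$$

By (L2) and (L3), $S(t)\ge0$ implies $\psi(t)=\psi_*$. Since $\gamma$ is bounded and $\|\Delta W\|_{L^2}\le C\tau$, the event that $S\ge0$ at three consecutive grid points has probability at least $c$. On this event $\psi_*\gamma=W-r$ at all three points, which proves (L4).

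We also need a Gaussian estimate. Let $U$ be the increment of $W$ from $t$ over one or two grid steps. For $w$ in a bounded set and $q\in\{0,2\}$,

$$
\mathbb E\Big[(|U|+C\tau)^q\,\mathbf 1\{|W(t)-w|\le|U|+C\tau\}\Big]\le C'\tau^{q+1}. \tag{S12}
$$

To prove it, write $U=u_0+u_1(W(t)-w)+u_2Z$, with $Z$ standard normal and independent of $W(t)$. By (L1) and (L4), each $u_j$ is $\mathcal O(\tau)$. For small $\tau$, both $|W(t)-w|$ and $|U|$ are therefore at most $C'\tau(1+|Z|)$ on the event in (S12). Conditioning on $Z$ and using the bounded density of $W(t)$ gives (S12).

### Step 4: The upper bound

On one grid interval, let $\tilde\theta,\tilde r,\tilde\psi$ be the linear interpolations with weight $\omega$. Define

$$
\Gamma(r,\psi)=\rho(r)+\rho^*(\psi)-r\psi,
$$

where $\rho^*$ is the convex conjugate. Fenchel's inequality and completion of the square give

$$
f_t(\tilde\theta)-\min f_t\le\frac tn\sum_i\Gamma(\tilde r_i,\tilde\psi_i)+\frac12\Big\|\tilde\theta-\frac tnX^\top\tilde\psi\Big\|^2. \tag{S13}
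$$

The vector in the last term equals $\omega(1-\omega)\tau\,\Delta(\theta(t)/t)$. By (S7), that term is $\mathcal O(\tau^4)$.

The function $\rho^*$ is continuous on its compact domain, which contains every $\psi_i$. Hence $\max_\omega\Gamma(\tilde r,\tilde\psi)$ is a continuous function of the endpoint values, with at most linear growth. Its empirical mean thus converges to its mean in the limiting model.

In that model, both endpoints lie on the graph of $\partial\rho$. This graph is a polygonal line on which $\Gamma$ vanishes. If the endpoints lie on the same segment, then $\Gamma(\tilde r,\tilde\psi)=0$. Otherwise some vertex $(r^j,\psi^j)$ lies between them, and (L2) gives

$$
|W(t)-r^j-\psi^j\gamma(t)|\le|\Delta W|+|\Delta\gamma|,
$$

where $t$ now denotes the left endpoint.

In all cases, convexity of $\rho$ and $\rho^*$ gives $\Gamma(\tilde r,\tilde\psi)\le\omega(1-\omega)\Delta r\,\Delta\psi$. Moreover,

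$$
\Delta r+\gamma(t)\Delta\psi=\Delta W-\psi(t+\tau)\Delta\gamma,\qquad\text{so}\qquad\Delta r\,\Delta\psi\le\frac{(|\Delta W|+|\Delta\gamma|)^2}{4\gamma(t)} .
$$

Apply (L3), (L4) and (S12) with $q=2$ at each of the finitely many vertices. The right side of (S13) is then at most $C\tau^3$ in the limit. This proves part 1 for large $N$. The error is bounded, so enlarging $C$ covers the remaining $N$.

### Step 5: The lower bound

We first show that if $t_0\le t_*$ for a small enough $t_*$, then

$$
\mathbb P\big(S(t_0)S(T)<0\big)\ge c_1>0. \tag{S14}
$$

In case (a), the covariance matrix of $(W(t_0),W(T))$ has determinant at least

$$
\sigma^2\lim\|\Sigma^{1/2}(\theta(T)-\theta(t_0))\|^2 .
$$

By (S7), this is bounded below for small $t_0$. The means and variances are bounded, so (S14) follows. In case (b), we have $\|S(t_0)-1\|_{L^2}\le Ct_0$ and $\mathbb P(S(T)<0)\ge c$, with constants independent of $t_0$. This again gives (S14).

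Suppose that an $\epsilon$-path with at most $N$ pieces exists along the subsequence. Take $Q$ to have $2\Lambda N$ intervals, where $\Lambda$ is a large constant integer, and group them into windows of two intervals each. At most $N$ windows contain a breakpoint in their interior. After passing to a subsequence, these windows do not depend on $n$. On every other window,

$$
\lim\|\Delta^2\theta\|\le4\sqrt{2\epsilon}. \tag{S15}
$$

For each window, consider the probability that $S$ has opposite signs at its ends. These probabilities add up to at least $c_1$ by (S14), and each is at most $C\tau$ by (S12). For large $\Lambda$, the windows with breakpoints contribute at most $c_1/2$. Hence some window satisfies (S15) and has sign-change probability at least $c_2\tau$. Write $S_0,S_1,S_2$ for the three values of $S$ on this window.

Let $B$ be the event that

$$
S_0S_2<0,\qquad\min(|S_0|,|S_2|)\ge\eta\tau,\qquad\max_j|S_j|\le\sqrt\tau .
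$$

The variables $S_j$ have bounded densities, and their increments have fourth moments $\mathcal O(\tau^4)$. Thus

$$
\mathbb P(B)\ge c_2\tau-C\eta\tau-C\tau^2\ge c_2\tau/2
$$

for a small constant $\eta>0$ and large $\Lambda$.

Put $Y=r-r_*-S=\gamma(\psi_*-\psi)$. The segment of the graph of $\partial\rho$ that precedes the vertex $(r_*,\psi_*)$ has slope $m_*\in(0,\infty]$. By (L2) and (L3), whenever $S\ge-c$,

$$
Y=\chi S^-,\qquad S^-=\max(-S,0),\qquad\chi=\frac{\gamma m_*}{1+\gamma m_*},
$$

with $\chi=1$ if $m_*=\infty$. We have $\chi\ge c$ and $|\Delta\chi|\le C\tau$. On $B$, therefore,

$$
\Delta^2Y=\chi\,\Delta^2S^-+\mathcal O(\tau^{3/2}),\qquad\Delta^2S^-\ge\min(|S_0|,|S_2|)-|\Delta^2S|,
$$

where $\chi$ is evaluated at the middle point. For small $\tau$, this gives $|\Delta^2Y|+|\Delta^2S|\ge c\tau$ on $B$. Combining this with (L4) and (S15),

$$
c\tau^{3/2}\le\|\Delta^2Y\|_{L^2}+\|\Delta^2S\|_{L^2}\le C\sqrt\epsilon .
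$$

Since $\tau=(T-t_0)/(2\Lambda N)$, this is impossible when $\epsilon$ is a small enough constant times $N^{-3}$. ∎

## 5 Proof of Theorem 4

**Part 1.** Let $\psi_i=\rho_H'(y_i-x_i^\top\theta(t))$, so that $\theta(t)=\frac tn\sum_i\psi_ix_i$. Define the continuous function

$$
v(t)=\frac t{2n}\Big(1+\sum_i\psi_i\Big)\le t .
$$

We have $x_i^\top x_j=(1+\delta_{ij})/2$. Solving for $\psi_i$ shows that whenever $v(t)\le1$,

$$
1-\psi_i=\frac{(v(t)-v_0i/n)_+}{1+t/(2n)} .
$$

If $v(T)<v_0$, then every $\psi_i\ge1/2$ at $T$, which gives $v(T)\ge T/4\ge v_0$. This contradiction shows that $v(T)\ge v_0$.

Let $n\ge T$ be even. For each $k$ with $n/2\le k\le n$, choose $t_k$ with $v(t_k)=v_0k/n$. Then $t_k\ge v_0/2$. Put $u_k=((k-i)_+)_{i=1}^n$. Up to a multiple of the all-ones vector, coordinates $1,\dots,n$ of $\theta(t_k)$ equal $-\alpha_ku_k$, where $\alpha_k\ge v_0^2/(5n^2)$.

Let $\mathcal U$ be spanned by the all-ones vector and by these coordinates of the values of an $\epsilon$-path. Since $u_{k+1}-2u_k+u_{k-1}=e_k$,

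$$
\operatorname{dist}(e_k,\mathcal U)\le20n^2\sqrt{2\epsilon}/v_0^2\qquad(n/2<k<n).
$$

Choose the largest even $n$ for which the right side is at most $1/2$. Then $n$ is of order $\epsilon^{-1/4}$. If $P$ is the orthogonal projection onto $\mathcal U$,

$$
\dim\mathcal U\ge\sum_{n/2<k<n}\|Pe_k\|^2\ge\tfrac34(n/2-1).
$$

The values of the $\epsilon$-path span a space of dimension at least $\dim\mathcal U-1$, which proves part 1.

**Part 2.** A term $\rho_w(y-x^\top\theta)$ contributes $\|x\|^2$ to the mean squared feature norm, and at most $w\|x\|$ to $G$. Hence we may take $V=2$ and $R^2=1+\frac{17}8m(p-1)\le3mp$, and we have $G\le1$.

Let $J_k=[2ma_k,4ma_k]=[a_{k-1}/64,\ a_{k-1}/32]$. The optimality condition for the first coordinate gives $|\theta_1(t)|<1$, and then $|\theta_1(t)-3t/64|\le t/128$. Thus $\theta_1$ crosses all of $J_1$ as $t$ runs over $[1/4,1]$.

Suppose that $k<p$, $t\in[1/4,1]$ and $\theta_k(t)=la_k$ for an integer $l\in[2m,4m]$. Consider the negative derivative in $\theta_{k+1}$ of the $k$th block of (6).

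- At $\theta_{k+1}=0$, it equals $a_k/4$ for odd $l$ and $0$ for even $l$.
- It is $1/8$-Lipschitz in $\theta_{k+1}$, because the terms with even $j$ have disjoint quadratic regions, as do those with odd $j$.

The next block, if present, has derivative at most $ma_{k+1}=a_k/128$ in absolute value. The optimality condition therefore gives

$$
\Big|\theta_{k+1}-\frac{ta_k}4\mathbf 1\{l\text{ odd}\}\Big|\le\frac{|\theta_{k+1}|}8+\frac{a_k}{128}.
$$

For even $l$ this yields $\theta_{k+1}\le a_k/112$, which is below $J_{k+1}$. For odd $l$ it yields $\theta_{k+1}\ge7a_k/144$, which is above $J_{k+1}$. By continuity, every crossing of $J_k$ by $\theta_k$ contains $2m$ crossings of $J_{k+1}$ by $\theta_{k+1}$.

Thus $\theta_p$ crosses $J_p$ at least $(2m)^{p-1}$ times. Take $\epsilon=|J_p|^2/16$, so that $\sqrt{2\epsilon}<|J_p|/2$. The last coordinate of an $\epsilon$-path must then cross the midpoint of $J_p$ at least $(2m)^{p-1}$ times. A continuous piecewise linear function needs that many pieces to do so. Finally, $\epsilon^{1/4}=(128m)^{-(p-1)/2}/16$, which gives the stated identity.

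**Part 3.** For $n/8\le k\le n/4$, the optimality condition shows that $\theta(t)=k/n$ on

$$
P_k=\Big[\frac k{n-2k+2},\ \frac k{n-2k}\Big]\subset[0,1].
$$

This interval has length at least $1/(4n)$, and $P_k\cup P_{k+1}$ has diameter at most $C/n$.

Let $\delta=\sqrt{2\epsilon}$. An affine function within $\delta$ of $k/n$ on $P_k$ has slope at most $8n\delta$ in absolute value. It therefore stays within $C'\delta$ of $k/n$ on $P_{k+1}$. If $\delta\le c/n$ for a small absolute constant $c$, it cannot also be within $\delta$ of $(k+1)/n$ there.

So the convex hull of every such pair $P_k\cup P_{k+1}$ contains a breakpoint, and order $n$ of these hulls are disjoint. Taking $n=\lfloor c/\delta\rfloor$ completes the proof. ∎
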